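\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\tv}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ve}{\varepsilon}
\newcommand{\wh}{\widehat}

\title{The Sample Complexity of Learning with\\ Hidden Factorial Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
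A conditional distribution has a hidden factorial structure if it becomes a
product of small tables after its $N$ inputs and $M$ outputs are relabeled in an
unknown way. Arnal, Berenfeld, Rosenberg and Cabannes bounded the number of
samples needed to learn such a distribution, under a separation assumption and
at very high accuracy. We determine this number up to universal constants, for
every dependency graph and all factor sizes, with no separation assumption. In
total variation it is $(D+N(1+a)+Mb+\log(1/\delta))/\ve^2$, where $D$ counts the
free entries of the tables, and $a$ and $b$ are the values of two vertex cover
problems. One estimator attains this rate for all graphs and tolerates
misspecification. In the separated, high-accuracy regime, the same estimator needs
only $O((D+\log(1/\delta))/\ve^2)$ samples. This improves the earlier bound and
is also optimal.
\end{abstract}

\section{Introduction}

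\paragraph{Context and motivations}
Learning an arbitrary stochastic map from $N$ input tokens to $M$ output tokens
takes on the order of $NM$ samples, which is out of reach for text or
recommendation data. \citet{ABRC} proposed a model of what makes such data
easier. Each token secretly consists of several coordinates, and each output
coordinate is drawn independently given a few input coordinates. The learner sees
the tokens but not their coordinates.

Their main statistical theorem says that $O(\chi/\ve^2)$ samples give accuracy
$\ve$, where $\chi$ can be polylogarithmic in $NM$. It assumes that every wrong
factorization is $\omega$-far from the truth, and that $\ve$ is below
$\omega/\sqrt{NM\log_2(NM)}$. It therefore applies only once the sample size
exceeds $NM/\omega^2$. This leaves open how many samples it costs to work with
hidden coordinates, and how this cost depends on the dependency graph.

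\paragraph{Contributions}
We answer both questions. A learner can describe a token by the discrete value of
a hidden coordinate, or by real numbers that record how the token interacts with
the other side. Each dependency has to be paid for in one of these two ways, so
the cheapest description is a vertex cover. By duality there is a matching of
comparable size, and we turn this matching into a lower bound. Our results are as
follows.
\begin{enumerate}
\item We find the minimax sample complexity in total variation for every graph and
all factor sizes, with no logarithmic gap (Theorem~\ref{thm:main}). The estimator
is adaptive and needs no assumption on separation, on the input marginal, or on
the smallest probabilities.
\item Under the assumptions of \citet{ABRC}, we replace $\chi$ by the smaller
number $D$ of free parameters, widen the range of $\ve$, and prove that $D$ is
optimal (Theorem~\ref{thm:sep}).
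\item We compute the exact embedding dimension of the model
(Theorem~\ref{thm:rank}). We also find the minimax excess cross-entropy, up to a
constant when $N\ge M\log M$ and up to a factor $O(\log M)$ in general
(Theorem~\ref{thm:kl}).
\end{enumerate}

\paragraph{Related works}
We know of no improvement of the bound of \citet{ABRC}, and of no earlier lower
bound for their model. Without structure, sharp rates are given by
\citet{Canonne} in total variation and by \citet{Louati} for the conditional
Kullback--Leibler loss. Results on Bayesian networks
\citep{Dasgupta,BGPV,BCGM} assume that the coordinates are observed.

The closest results with hidden labels concern block models and biclustering
under squared loss \citep{GLZ,GLMZ,KLTZ}. In particular, \citet{KLTZ} obtain a
rate with three terms, for the row labels, the table and the column labels. Each
label term is the smaller of a discrete and a continuous count, and each lower
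bound is proved by fixing the other two unknowns. We follow this outline.
Biclustering corresponds to a graph with one edge (Example~\ref{ex:bi}). The new
points here are the covering formulas for general graphs, their dual lower bounds,
and the treatment of products of tables in total variation.

Our estimator uses the minimum distance method of \citet{Yatracos} in a penalized
form \citep{DL,BD}. \citet{DMR} applied that method to graphical models, and
\citet{SAJ} used sign patterns of polynomials to control low-rank matrices. Our
lower bounds combine Fano's method with inequalities of \citet{Talagrand} and
\citet{CLL}.

\section{Setting}

We observe $n\ge2$ independent samples from a distribution $p$ on
$\cX\times\cY$, where $|\cX|=N\ge2$ and $|\cY|=M\ge2$. An estimator $\wh p$ is
\emph{$(\ve,\delta)$-accurate} at $p$ if $\tv(\wh p,p)\le\ve$ with probability at
least $1-\delta$, where $\tv(p,q)=\frac12\sum|p-q|$. It is accurate on a class if
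it is accurate at each member. The letters $c$ and $C$ denote positive universal
constants, which may change between occurrences.

\subsection{The Factorization Hypothesis}

A \emph{shape} $G$ consists of integers $N_1,\dots,N_k\ge2$ with product $N$,
integers $M_1,\dots,M_\ell\ge2$ with product $M$, and parent sets
$I_1,\dots,I_\ell\subseteq[k]$. Its \emph{edges} are the pairs $(i,j)$ with
$i\in I_j$. A \emph{factorization} $F$ is a shape together with two bijections
\[
\cX\cong\prod_{i\in[k]}\Z_{N_i},\qquad \cY\cong\prod_{j\in[\ell]}\Z_{M_j},
\]
which give the tokens coordinates $x_i$ and $y_j$. Write $\pa_j=(x_i)_{i\in I_j}$
and $|\pa_j|=\prod_{i\in I_j}N_i$. The model $\cM_F$ is the set of distributions
\begin{equation}\tag{FH}\label{eq:fh}
p(x,y)=\mu(x)\prod_{j\in[\ell]}\theta_j(y_j\mid\pa_j),
\end{equation}
with an arbitrary marginal $\mu$ and arbitrary conditional probability tables
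$\theta_j$. Since the bijections are hidden, the class to be learned is
\[
\cP_G=\bigcup_{F\text{ of shape }G}\cM_F .
\]
As in \citet{ABRC}, let $p_F(x,y)=p(x)\prod_jp(y_j\mid\pa_j)$, and let $\cG(p)$ be
the set of $F$ with $p=p_F$, or equivalently with $p\in\cM_F$.

\subsection{Covering Numbers of a Shape}

For $B\subseteq[\ell]$, put
\[
I(B)=\bigcup_{j\in B}I_j,\qquad d(B)=\Big|\bigcup_{j\in B}U_j\Big|,\qquad
\text{where } U_j=\Big\{u\in\prod_i\Z_{N_i}: u_i=0\text{ for }i\notin I_j\Big\}.
\]
The number $d(B)$ is the dimension of the space of functions
$x\mapsto\sum_{j\in B}f_j(\pa_j)$; see Appendix~\ref{app:match}. Define
\begin{align}
a(G)&=\min_{A\subseteq[\ell]}\Big\{\sum_{i\in I(A)}\log_2N_i
      +\sum_{j\notin A}(M_j-1)\Big\},\label{eq:a}\\
b(G)&=\min_{B\subseteq[\ell]}\Big\{d(B)+\sum_{j\notin B}\log_2M_j\Big\}.
      \label{eq:b}
\end{align}
These will be the costs of one input token and of one output token. The first is
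the least weight of a vertex cover of the graph, when input $i$ weighs
$\log_2N_i$ and output $j$ weighs $M_j-1$. Our complexity measure is
\begin{equation}\label{eq:kappa}
\kappa(G)=D(G)+N\,(1+a(G))+M\,b(G),\qquad D(G)=\sum_{j\in[\ell]}|\pa_j|\,(M_j-1).
\end{equation}
A factorization inherits these numbers from its shape. Taking $A$ and $B$ empty or
full gives $a\le\min\{\log_2N,\sum_j(M_j-1)\}$ and $b\le\min\{\log_2M,N\}$. Also
$b\ge1$, and $a\ge1$ if $G$ has an edge. Since
$\log_2M\le\sum_j(M_j-1)\le\min\{D,M-1\}$, we get
\begin{equation}\label{eq:basic}
D\ge\log_2M,\qquad N+M\le\kappa\le\min\{3NM,\;2(N+M)D\}.
\end{equation}

\begin{example}[Distinct and shared parents]\label{ex:star}
Let $N=M=2^k$ with $k\ge2$, and let all factors be binary. If $I_j=\{j\}$ for all
$j$, then $a=b=k$ and $\kappa\asymp N\log N$. If $I_j=\{1\}$ for all $j$, then
$a=1$, $b=2$ and $\kappa\asymp N$. Both shapes have $k$ tables of size
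$2\times2$, so the sizes of the tables do not determine $\kappa$.
\end{example}

\begin{example}[Biclustering]\label{ex:bi}
Let $k=\ell=2$, $I_1=\{1\}$ and $I_2=\emptyset$. Then
\[
\kappa\asymp N_1M_1+N\min\{\log N_1,M_1\}+M\min\{\log M_1,N_1\},
\]
which is the complexity found by \citet{KLTZ} for Gaussian biclustering.
\end{example}

\begin{example}[An experimental design]
The default experiments of \citet{ABRC} use twelve binary input factors, and four
output factors of size $8$ with two parents each. If the parent sets are disjoint,
then $D=112$, $a=8$ and $b=12$. Thus $\kappa=86\,128$, whereas $NM=2^{24}$. The
hidden labels account for almost all of $\kappa$.
\end{example}

\section{Theoretical Analysis}

We first study the size of an exact representation, where the covering argument is
simplest, and then the number of samples. All proofs are in the Theory Supplement.

\subsection{Approximation Complexity}

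The \emph{embedding dimension} of a positive distribution $p$ is the least $d$ for
which there are vectors $e_x,e'_y\in\R^d$ with
$p(y\mid x)\propto\exp(e_x^\top e'_y)$. \citet{ABRC} bound it by
$\sum_j\min\{|\pa_j|,M_j\}$ for each $F\in\cG(p)$.

\begin{theorem}\label{thm:rank}
Every positive $p\in\cM_F$ has embedding dimension at most
\[
\rho=\min_{B\subseteq[\ell]}\Big\{d(B)+\sum_{j\notin B}(M_j-1)\Big\}
\le\sum_{j\in[\ell]}\min\{|\pa_j|,M_j-1\}.
\]
For Lebesgue-almost all tables, the embedding dimension equals $\rho$.
\end{theorem}

Counting the entries of these embeddings suggests a sample complexity of order
$(N+M)\rho$. This can be far too large. In Example~\ref{ex:bi} with $N=M$ and
$N_1=M_1=\sqrt N$, it is of order $N^{3/2}$, while $\kappa\asymp N\log N$.

\subsection{Statistical Complexity}

We recall the result to be improved. For $\omega\in(0,1)$, let $\Sigma(\omega)$ be
the set of $p$ that have a uniform input marginal and satisfy $\tv(p_F,p)>\omega$
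for every $F\notin\cG(p)$. Let
\[
\chi(p)=\min_{F\in\cG(p)}\ell^2\Big\{\log\ell+\max_j|\pa_j|M_j\Big\}.
\]

\begin{theorem}[\citealp{ABRC}]\label{thm:old}
If $\ve<\omega/\sqrt{NM\log_2(NM)}$, there is an estimator that is
$(\ve,\delta)$-accurate at each $p\in\Sigma(\omega)$ once
$n\ge C(\chi(p)+\log(4/\delta))/\ve^2$.
\end{theorem}

Our main result removes these assumptions and gives a matching lower bound.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(i)] There is an estimator $\wh p$, depending only on $\cX$, $\cY$ and the
sample, with the following property. For every distribution $p$ and every
$\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\tv(\wh p,p)\le\min_G\Big\{3\min_{q\in\cP_G}\tv(p,q)
+C\sqrt{\frac{\kappa(G)+\log(1/\delta)}{n}}\Big\}.
\]
\item[(ii)] Let $G$ be any shape, $0<\ve\le1/5000$ and $0<\delta\le1/3$. Any
estimator that is $(\ve,\delta)$-accurate on $\cP_G$ needs
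\[
n\ge c\,\frac{\kappa(G)+\log(1/\delta)}{\ve^2}.
\]
If $G$ has an edge, this remains true when the input marginal is known to be
uniform.
\end{enumerate}
\end{theorem}

The sample complexity of $\cP_G$ is therefore
$\Theta((\kappa(G)+\log(1/\delta))/\ve^2)$, and not knowing $G$ costs only a
constant factor. In the first shape of Example~\ref{ex:star}, on the order of
$N\log N/\ve^2$ samples are necessary and sufficient. An unstructured
distribution needs $N^2/\ve^2$, while $\chi$ is polylogarithmic in $N$. So hidden
structure helps at sample sizes far below $NM$, but a bound of order $\chi/\ve^2$
is false without separation.

Under separation, the hidden labels have a cost that does not grow as $\ve\to0$.

\begin{theorem}\label{thm:sep}
\begin{enumerate}
\item[(i)] Let $p\in\Sigma(\omega)$, $F\in\cG(p)$ and $\ve,\delta\in(0,1)$. The
estimator of Theorem~\ref{thm:main} is $(\ve,\delta)$-accurate at $p$ once
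\begin{equation}\label{eq:sep}
n\ge C\,\frac{D(F)+\log(2/\delta)}{\ve^2}
+C\,(\log_2M)^2\,\frac{\kappa(F)+\log(2/\delta)}{\omega^2}.
\end{equation}
\item[(ii)] For every shape $G$ there are $\omega_G,\ve_G>0$ with the following
property. If $\omega\le\omega_G$, $\ve\le\ve_G$ and $\delta\le1/3$, then any
estimator that is $(\ve,\delta)$-accurate on $\Sigma(\omega)\cap\cP_G$ needs
$n\ge c\,(D(G)+\log(1/\delta))/\ve^2$.
\end{enumerate}
\end{theorem}

The second term of \eqref{eq:sep} is at most three times the first when
$\ve\le\omega\sqrt{3D/\kappa}/\log_2M$. By \eqref{eq:basic}, this range contains
the range of Theorem~\ref{thm:old}, and also every
$\ve\le\omega/(\sqrt{N+M}\log_2M)$. The factorization that attains $\chi(p)$ has
$D\le\chi(p)/\ell$. Hence Theorem~\ref{thm:sep} implies Theorem~\ref{thm:old},
with $\chi(p)$ reduced by a factor of at least $\ell$.

\begin{remark}[Size of the separation]
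Let $p\in\Sigma(\omega)$, and suppose that some relabeling of the inputs takes a
factorization out of $\cG(p)$. Transpositions generate all relabelings, so there
are $F\in\cG(p)$ and $F'\notin\cG(p)$ that differ by one transposition. Exchanging
the two inputs moves $p$ into $\cM_{F'}$ and changes it by at most $2/N$ in total
variation. Lemma~\ref{lem:proj} below then gives $\omega<8(\log_2M)/N$. For such
$p$, Theorem~\ref{thm:old} applies only when $n\ge cN^3M$.
\end{remark}

Finally we consider the loss used in training, the excess cross-entropy
$\cL(\wh p)=\E_{(X,Y)\sim p}\log\frac{p(Y\mid X)}{\wh p(Y\mid X)}$.

\begin{theorem}\label{thm:kl}
There is an estimator such that, for every distribution $p$,
\[
\E\,\cL(\wh p)\le\min_F\Big\{\KL(p\,\|\,p_F)+C\,\frac{\kappa(F)+M\log M}{n}\Big\}.
\]
Conversely, if $G$ has an edge and $n\ge\kappa(G)$, then every estimator has
$\sup_{p\in\cP_G}\E\,\cL(\wh p)\ge c\,\kappa(G)/n$.
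\end{theorem}

The two bounds agree up to a constant when $M\log M=O(\kappa)$. This holds when
$N\ge M\log M$, as in next-token prediction, where contexts far outnumber tokens.
In all cases they differ by a factor $O(\log M)$.

\section{Discussion}

The difficulty of learning a hidden factorial structure has three sources: the
tables, the input labels and the output labels. Their costs are $D$, $Na$ and
$Mb$. In our lower bounds, each cost remains when the other two unknowns are
revealed. The graph enters the label costs through covering problems, so shared
parents can make learning easier even when the tables keep the same sizes.

Three questions remain open. Our estimators search over exponentially many
labelings, and we do not know which shapes can be learned at the optimal rate in
polynomial time. We do not know whether the term $M\log M$ in
Theorem~\ref{thm:kl} can be removed. Lastly, we do not claim that the second term
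of \eqref{eq:sep} is optimal.

\appendix
\section{Theory Supplement}

Norms of functions on a finite set are taken with respect to the uniform
probability measure, so that $\|NM(p-q)\|_1=2\tv(p,q)$. We write
$\langle f\rangle_y$ for the uniform average of $f(x,y)$ over $y$. Besides
textbook inequalities and K\H{o}nig's theorem, we use four known results.
\begin{enumerate}
\item[(R1)] If $s\ge w$, then $s$ real polynomials of degree at most $2$ in $w$
variables take at most $(16es/w)^w$ sign patterns in $\{-,0,+\}^s$
\citep{Warren,GJ}.
\item[(R2)] If $P_m$ is the empirical measure of $m$ samples from $p$, and a class
$\mathcal A$ of sets has VC dimension at most $V\ge1$, then
$\E\sup_{E\in\mathcal A}|P_m(E)-p(E)|\le C\sqrt{V/m}$ \citep[Chapters 3--4]{DL}.
\item[(R3)] There is a universal constant $C_1$ such that
$\log\E e^{\lambda(f(\xi)-\E f(\xi))}\le C_1\lambda^2$ for all $\lambda\in\R$,
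whenever $f:\R^r\to\R$ is convex and $1$-Lipschitz for the Euclidean norm and
$\xi$ is uniform on $\{\pm1\}^r$ (\citealp{Talagrand};
\citealp[Chapters 7--8]{BLM}).
\item[(R4)] If $\pi$ is a uniform random permutation of a finite set $W$, and
$(f_w)_{w\in W}$ are nonnegative functions on $W$, then
$\E\prod_wf_w(\pi(w))\le\prod_w\|f_w\|_2$ \citep[Theorem 1.1]{CLL}.
\end{enumerate}

\subsection{Matchings and the Embedding Dimension}\label{app:match}

For $u,x\in\prod_i\Z_{N_i}$, let $h_u(x)=\cos\alpha+\sin\alpha$ with
$\alpha=2\pi\sum_iu_ix_i/N_i$. These are the Hartley functions. They satisfy
$h_0=1$ and $h_u^2\le2$. They form an orthonormal basis, because
$(\cos\alpha+\sin\alpha)(\cos\beta+\sin\beta)=\cos(\alpha-\beta)+\sin(\alpha+\beta)$.
Those with $u\in U_j$ form a basis of the functions of $\pa_j$, which justifies
the description of $d(B)$ as a dimension. In the same way, let $h_{j,\nu}(y)$ be
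the Hartley function of index $\nu\in\Z_{M_j}\setminus\{0\}$, evaluated at $y_j$.
The functions $h_{j,\nu}$ are centered and orthonormal.

Call $u$ an \emph{input frequency} and $(j,\nu)$ an \emph{output frequency}. An
\emph{input digit} is a pair $(i,t)$ with $1\le t\le\lfloor\log_2N_i\rfloor$, and
an \emph{output digit} is a pair $(j,t)$ with $1\le t\le\lfloor\log_2M_j\rfloor$.
Join each digit and each frequency of the output factor $j$ to all input digits
$(i,t)$ with $i\in I_j$, and to all input frequencies $u\in U_j$.

\begin{lemma}\label{lem:match}
The largest matching has size at least $a/2$ between input digits and output
frequencies, at least $b/2$ between input frequencies and output digits, and
exactly $\rho$ between input frequencies and output frequencies.
\end{lemma}

\begin{proof}
In each of the three bipartite graphs, the vertices of a given output factor have
the same neighbors. So a set is a vertex cover exactly when it contains, for each
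$j$, all vertices of factor $j$ or all their neighbors. The smallest cover is thus
found by choosing a set of factors, and taking their neighbors together with the
vertices of the other factors. This gives \eqref{eq:a} and \eqref{eq:b} with each
logarithm rounded down, and it gives $\rho$. Now use K\H{o}nig's theorem and
$\lfloor s\rfloor\ge s/2$ for $s\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Expand each table as
\[
\log\theta_j(y_j\mid\pa_j)=c_j(\pa_j)
+\sum_{\nu\ne0}\sum_{u\in U_j}\Gamma_{(j,\nu),u}\,h_{j,\nu}(y)\,h_u(x).
\]
The function $c_j$ is determined by normalization. This gives a diffeomorphism
between positive tables and matrices $\Gamma$ supported on the edges between input
and output frequencies. The embedding dimension is the rank of the matrix
$\log p(y\mid x)$ after centering in $y$. By orthonormality, this is the rank of
$\Gamma$. A minor of $\Gamma$ is a nonzero polynomial in the free entries exactly
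when its rows and columns can be matched \citep{Edmonds}. By
Lemma~\ref{lem:match}, the rank is at most $\rho$, with equality almost
everywhere. For the stated bound on $\rho$, take $B=\{j:|\pa_j|\le M_j-1\}$ and
use $d(B)\le\sum_{j\in B}|\pa_j|$.
\end{proof}

\subsection{Upper Bounds}

Say that a set $\cQ$ of distributions is \emph{covered by $J$ charts of dimension
$w$} if three conditions hold. The set is compact. Its positive members are dense
in it. The logarithms of its positive members lie in the union of the images of at
most $J$ polynomial maps into $\R^{\cX\times\cY}$, each of degree at most $2$ in
at most $w$ real variables.

\begin{lemma}\label{lem:chart}
The class $\cP_G$ is covered by $2^{\kappa(G)}$ charts of dimension $4\kappa(G)$.
\end{lemma}

\begin{proof}
The first two conditions follow from \eqref{eq:fh}. Let $A$ and $B$ attain the
minima in \eqref{eq:a} and \eqref{eq:b}. We use one chart for each choice of the
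maps $x\mapsto x_i$ for $i\in I(A)$, and $y\mapsto y_j$ for $j\notin B$. There are
at most $2^{Na+Mb}$ choices. Within a chart, $\pa_j$ is a known function of $x$
for $j\in A$, and $y_j$ is a known function of $y$ for $j\notin B$.

For a positive $q\in\cP_G$, write $\log q=\log\mu+\sum_jL_j$, where
$L_j(x,y)=\log\theta_j(y_j\mid\pa_j)$. The term $\log\mu$ takes $N$ variables. We
split the other terms into four groups and use $M_j\le2(M_j-1)$.
\begin{itemize}
\item For $j\in A\setminus B$, both arguments of the table are known. Then $L_j$
is linear in $|\pa_j|M_j$ variables. The total is at most $2D$.
\item For $j\notin A\cup B$, treat $L_j$ as an arbitrary function of $(x,y_j)$. It
is linear in $NM_j$ variables. The total is at most $2Na$.
\item For each $y$, the function $\sum_{j\in A\cap B}L_j(\cdot,y)$ is a linear
combination of the known functions $h_u$ with $u\in\bigcup_{j\in A\cap B}U_j$.
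This takes at most $Md(B)\le Mb$ variables in total.
\item The matrix $\sum_{j\in B\setminus A}L_j$ has rank at most
$\sum_{j\notin A}M_j\le2a$. It also has rank at most $d(B)\le b$. Writing it as a
product of two matrices makes it quadratic in at most
$(N+M)\min\{2a,b\}\le2Na+Mb$ variables.
\end{itemize}
Altogether there are at most $N+2D+4Na+2Mb\le4\kappa$ variables.
\end{proof}

A \emph{sieve} is a nondecreasing sequence $(\cQ_v)_{v\ge1}$ of sets, not all
empty, such that $\cQ_v$ is covered by $2^{5v}$ charts of dimension $5v$.

\begin{lemma}\label{lem:select}
Let $\gamma_v=C_0\sqrt{v/m}$, where $C_0$ is a large universal constant. From a
sieve and $m$ samples of any distribution $p$, one can construct a continuous
score $S\ge0$ on distributions and an estimator $\wh q$ with the following
properties. First,
\begin{equation}\label{eq:score}
\tv(q,q')\le S(q)+S(q')+2\gamma_v\qquad\text{for all $v$ and all }q,q'\in\cQ_v.
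\end{equation}
Second, for each $t>0$, with probability at least $1-e^{-t}$ we have
$S(p)\le\sqrt{t/m}$ and
\begin{equation}\label{eq:oracle}
\tv(\wh q,p)\le3\tv(p,q)+4\gamma_v+2\sqrt{t/m}
\qquad\text{for all $v$ and all }q\in\cQ_v .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal A_v$ consist of the empty set and the sets $\{q>q'\}$ with
$q,q'\in\cQ_v$ positive. Put $w=5v$. For a fixed pair of charts, each entry of
$\log q-\log q'$ is a polynomial of degree at most $2$ in $2w$ variables. If
$\mathcal A_v$ shatters $s\ge2w$ points, then (R1) gives
\[
2^s\le4^w(8es/w)^{2w}=(16es/w)^{2w}.
\]
This forces $s<20w$, so the VC dimension of $\mathcal A_v$ is at most $100v$.
Define
\[
\Delta_v(q)=\max_{E\in\mathcal A_v}|P_m(E)-q(E)|,\qquad
S(q)=\sup_v\,(\Delta_v(q)-\gamma_v)_+ .
\]
The score $S$ is $1$-Lipschitz for $\tv$. For positive $q,q'\in\cQ_v$, the set
$\{q>q'\}$ attains their distance, so
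$\tv(q,q')\le\Delta_v(q)+\Delta_v(q')$. This proves \eqref{eq:score} for positive
members, and it extends to all members by density.

By (R2) and the bounded differences inequality,
$\Delta_v(p)\le C\sqrt{v/m}+\sqrt{(t+v)/(2m)}$ except with probability $e^{-t-v}$.
Summing over $v\ge1$ shows that $S(p)\le\sqrt{t/m}$ except with probability
$e^{-t}$, if $C_0$ is large enough.

Let $(\wh q,\wh v)$ minimize $S(q)+2\gamma_v$ over $v\ge1$ and $q\in\cQ_v$. A
minimizer exists because the sets are compact and $\gamma_v\to\infty$. For
$q\in\cQ_v$, apply \eqref{eq:score} at level $\max\{v,\wh v\}$ to get
\[
\tv(\wh q,q)\le S(\wh q)+2\gamma_{\wh v}+S(q)+2\gamma_v
\le2S(q)+4\gamma_v\le2S(p)+2\tv(p,q)+4\gamma_v .
\]
The triangle inequality gives \eqref{eq:oracle}.
\end{proof}

\paragraph{The estimator}
An integer $N$ has at most $N^2$ ordered factorizations into factors $\ge2$. This
follows by induction, splitting off the first factor and using
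$\sum_{s\ge2}s^{-2}<1$. Since $k\le\log_2N$ and $\ell\le\log_2M$, the number of
shapes is at most
\begin{equation}\label{eq:shapes}
N^2M^2\,2^{\log_2N\log_2M}\le2^{3(N+M)}.
\end{equation}
Let $\cQ_v=\bigcup_{\kappa(G)\le v}\cP_G$. This set is empty unless $v\ge N+M$. By
Lemma~\ref{lem:chart} and \eqref{eq:shapes}, it is covered by $2^{4v}$ charts of
dimension $4v$, so $(\cQ_v)$ is a sieve.

Take two disjoint parts of the sample, each of size $m=\lfloor n/2\rfloor$. Let
$S$ be the score of $(\cQ_v)$ on the first part. Group the factorizations by the
pair of integers
\[
\big(D(F),\ \lceil\kappa(F)/(N+M)\rceil\big).
\]
In each nonempty group, \emph{shortlist} one $F$ that minimizes
$\min_{q\in\cM_F}S(q)$. Form $\cQ'_v$ by adding to $\cQ_v$ the members of $\cM_F$
with uniform input marginal, for every shortlisted $F$ with $D(F)\le v$.

By \eqref{eq:basic}, there are at most $2v^2\le2^{4v}$ such $F$. Each contributes
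one affine chart of dimension $2v$. Hence $(\cQ'_v)$ is a sieve, and it depends
only on the first part of the sample. We define $\wh p$ to be the estimator of
Lemma~\ref{lem:select} for $(\cQ'_v)$, computed on the second part.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Condition on the first part of the sample. For every $G$ we have
$\cP_G\subseteq\cQ'_{\lceil\kappa(G)\rceil}$. Apply \eqref{eq:oracle} with
$t=\log(1/\delta)$, and note that $m\ge n/3$.
\end{proof}

For the separated case, we compare $p_F$ with the nearest point of $\cM_F$.

\begin{lemma}\label{lem:proj}
If $p$ has a uniform input marginal and $q\in\cM_F$, then
$\tv(p,p_F)\le4(\log_2M)\,\tv(p,q)$.
\end{lemma}

\begin{proof}
Let $q'$ have the tables $\theta_j$ of $q$ and a uniform input marginal. Then
$\tv(q,q')$ is the distance between the input marginals of $q$ and $p$. So
$\tv(p,q')\le2\tv(p,q)$. Total variation is subadditive over products, hence
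\[
\tv(p_F,q')\le\sum_j\frac1N\sum_x
\tv\big(p(y_j=\cdot\mid\pa_j),\,\theta_j(\cdot\mid\pa_j)\big).
\]
The $j$th term is the distance between the laws of $(\pa_j,y_j)$ under $p$ and
$q'$, so it is at most $\tv(p,q')$. Thus $\tv(p,p_F)\le2(\ell+1)\tv(p,q)$, and
$1\le\ell\le\log_2M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}(i)]
Let $t=\log(2/\delta)$, and let $F'$ be the shortlisted member of the group of
$F$. Then $D(F')=D(F)$ and $\kappa(F')\le\kappa(F)+N+M\le2\kappa(F)$. Since
$p\in\cM_F$, some $q'\in\cM_{F'}$ has $S(q')\le S(p)$.

With probability at least $1-\delta/2$ we have $S(p)\le\sqrt{t/m}$. On this event,
\eqref{eq:score} at level $\lceil2\kappa(F)\rceil$ and the second term of
\eqref{eq:sep} give
\[
\tv(p,q')\le C\sqrt{\frac{\kappa(F)+t}{n}}\le\frac{\omega}{4\log_2M}.
\]
Lemma~\ref{lem:proj} gives $\tv(p,p_{F'})\le\omega$, so $F'\in\cG(p)$ by
separation. Therefore $p\in\cQ'_{D(F)}$. Now apply \eqref{eq:oracle} on the second
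part of the sample, with $q=p$. With conditional probability at least
$1-\delta/2$, it gives $\tv(\wh p,p)\le C\sqrt{(D(F)+t)/n}\le\ve$.
\end{proof}

\subsection{Lower Bounds}

We first build hard families for the linearization of \eqref{eq:fh} at the uniform
distribution, and then turn them into distributions. Put $c_1=1/(800C_1)$, with
$C_1$ as in (R3).

A \emph{perturbation of order $K$} for $G$ is a random factorization of shape $G$
together with random functions $\phi_1,\dots,\phi_\ell$ on $\cX\times\cY$. It has
finitely many outcomes. With $\phi=\sum_j\phi_j$, it must satisfy:
\begin{enumerate}
\item[(H1)] In every outcome, $\phi_j$ depends only on $(\pa_j,y_j)$, and
$\langle\phi_j\rangle_y=0$.
\item[(H2)] In every outcome, $\sum_j\langle\phi_j^2\rangle_y\le2$ for all $x$,
and $\sum_j\|\phi_j\|_4^4\le12$.
\item[(H3)] For every fixed function $g$,
$\bP(\|\phi-g\|_1\le1/10)\le e^{-c_1K}$.
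\end{enumerate}

\begin{lemma}\label{lem:ball}
Let $(g_s)$ be orthogonal functions on a finite set, with $\|g_s\|_2\le1$ and
$\sum_sg_s^2\le R^2$ pointwise for some $R>0$. Let $(\xi_s)$ be independent uniform
signs. For every function $g$ and every $\lambda>0$,
\[
\log\E\exp\Big(-\lambda\Big\|\sum_s\xi_sg_s-g\Big\|_1\Big)
\le C_1\lambda^2-\frac{\lambda}{\sqrt3\,R}\sum_s\|g_s\|_2^2 .
\]
\end{lemma}

\begin{proof}
The function $f(\xi)=\|\sum_s\xi_sg_s-g\|_1$ is convex. It is $1$-Lipschitz by
orthogonality and $\|\cdot\|_1\le\|\cdot\|_2$. Also
$f(\xi)+f(-\xi)\ge2\|\sum_s\xi_sg_s\|_1$. By symmetry and Khintchine's inequality,
\[
\E f(\xi)\ge\E\Big\|\sum_s\xi_sg_s\Big\|_1
\ge\frac1{\sqrt3}\Big\|\Big(\sum_sg_s^2\Big)^{1/2}\Big\|_1
\ge\frac1{\sqrt3\,R}\sum_s\|g_s\|_2^2 .
\]
Now apply (R3).
\end{proof}

\begin{lemma}[Unknown tables]\label{lem:tables}
There is a perturbation of order at least $D/2$ whose factorization is fixed and
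which satisfies $\|\phi\|_2\le1$.
\end{lemma}

\begin{proof}
We perturb pairs of symbols, as in \citet{Paninski}. Fix a factorization. Let
$m_j=\lfloor M_j/2\rfloor$, $K_j=|\pa_j|m_j$ and $K=\sum_jK_j\ge D/2$. For each
value $z$ of $\pa_j$ and each $0\le t<m_j$, set
\[
g_{j,z,t}=\sqrt{K_j}\;\mathbf 1\{\pa_j=z\}
\big(\mathbf 1\{y_j=2t\}-\mathbf 1\{y_j=2t+1\}\big).
\]
These $K$ functions are orthogonal. Indeed, for equal $j$ they have disjoint
supports, and for different $j$ they are centered in different output coordinates.
Their squared norms are $2m_j/M_j\in[2/3,1]$, and their squares sum to at most $K$
pointwise.

Let $\phi_j=K^{-1/2}\sum_{z,t}\xi_{j,z,t}\,g_{j,z,t}$ with independent uniform
signs. Then (H1) holds. Since $\phi_j^2\le K_j/K$, we also have (H2) and
$\|\phi\|_2\le1$. By Lemma~\ref{lem:ball} with $R=\sqrt K$, the variable
$Z=\sqrt K\,\|\phi-g\|_1$ satisfies
\begin{equation}\label{eq:laplace}
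\log\E e^{-\lambda Z}\le2C_1\lambda^2-\lambda\sqrt K/5\qquad(\lambda>0).
\end{equation}
Markov's inequality with $\lambda=\sqrt K/(40C_1)$ gives
$\bP(Z\le\sqrt K/10)\le e^{-c_1K}$, which is (H3).
\end{proof}

The next lemma is the main step. Each edge of a matching writes one binary digit
of a hidden label onto its own frequency on the other side.

\begin{lemma}[Unknown labels]\label{lem:labels}
There is a perturbation of order at least $Mb/2$. If $G$ has an edge, there is
also one of order at least $Na/2$.
\end{lemma}

\begin{proof}
Identify $\cX$ and $\cY$ with their product groups by a fixed factorization. For
the first claim, let $(W,W')=(\cY,\cX)$. For the second, let $(W,W')=(\cX,\cY)$.
Take a largest matching between the digits of $W$ and the frequencies of $W'$, and
let $r$ be its size. By Lemma~\ref{lem:match}, $r\ge b/2$ in the first case and
$r\ge a/2$ in the second. In particular $r\ge1$. We construct a perturbation of
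order $K=|W|r$.

\emph{Construction.} Suppose that coordinate $i$ of $W$ takes the values
$0,\dots,n_i-1$. Call it \emph{active} at $w$ if
$w_i<2^{\lfloor\log_2n_i\rfloor}$. The \emph{digit function} of $(i,t)$ is $\pm1$
according to the $t$th binary digit of $w_i$ when $i$ is active, and is $0$
otherwise. It is nonzero on more than half of $W$. Partition $W$ into
\emph{blocks} according to the set of active coordinates. Each block is a product
set. At a uniform point of a block, the digit functions of the active coordinates
are independent uniform signs, and the others vanish. In particular, the digit
functions are centered and orthogonal on $W$.

For an edge $s$ of the matching, let $\sigma_s$ be its digit function on $W$ and
$h_s$ its Hartley function on $W'$. The $\sigma_s$ belong to distinct digits, and
the $h_s$ are orthonormal. Let $E_j$ be the set of matching edges whose output
endpoint belongs to factor $j$. Let $\pi$ permute each block uniformly at random,
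independently over blocks. Give the token $w$ the coordinates of $\pi(w)$, keep
the coordinates on $W'$, and put
\[
\phi_j=r^{-1/2}\sum_{s\in E_j}\sigma_s(\pi(w))\,h_s(w').
\]

\emph{Conditions (H1) and (H2).} In each term of $\phi_j$, the factor that depends
on $x$ is a function of $\pa_j$, by the definition of the edges. The other factor
is a centered function of $y_j$. This gives (H1). The factors that depend on $y$
are orthogonal, and $\sigma_s^2h_s^2\le2$. Hence
$\langle\phi_j^2\rangle_y\le2|E_j|/r$. On each block and for each $w'$, the bound
$\E(\sum_s\xi_s\alpha_s)^4\le3(\sum_s\alpha_s^2)^2$ for independent signs applies.
It gives $\|\phi_j\|_4^4\le12(|E_j|/r)^2$. Since $\sum_j|E_j|=r$, (H2) follows.

\emph{Condition (H3).} Fix $g$, viewed as a function on $W\times W'$. For
$w,z\in W$, let
\[
T_w(z)=\Big\|\sum_s\sigma_s(z)h_s-\sqrt r\,g(w,\cdot)\Big\|_1 ,
\]
where the norm is over $W'$. Then
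$Z:=\sqrt K\,\|\phi-g\|_1=|W|^{-1/2}\sum_wT_w(\pi(w))$. Let
$r_w=\sum_s\sigma_s(w)^2$. It is constant on blocks, and
$\sum_wr_w\ge|W|r/2$. For $z$ uniform in the block of $w$ and $\beta>0$,
Lemma~\ref{lem:ball} with $R^2=2r$ gives
\[
\tfrac12\log\E_z\,e^{-2\beta T_w(z)}\le2C_1\beta^2-\frac{\beta\,r_w}{\sqrt{6r}} .
\]
Apply (R4) in each block to the functions $e^{-\beta T_w}$, and multiply over the
blocks. Since $2\sqrt6<5$, we obtain
\[
\log\E\exp\Big(-\beta\sum_wT_w(\pi(w))\Big)
\le|W|\Big(2C_1\beta^2-\frac{\beta\sqrt r}{5}\Big).
\]
With $\beta=\lambda|W|^{-1/2}$ this is \eqref{eq:laplace}, and (H3) follows as
before.
\end{proof}

We also need two standard testing bounds.

\begin{lemma}\label{lem:fano}
Take a perturbation of order $K$, a fixed distribution $p_0$, and $\eta=40\ve$.
Suppose that each outcome is assigned a distribution $p_\phi$ with
\begin{equation}\label{eq:lin}
\|NM(p_\phi-p_0)-\eta\phi\|_1\le\eta/20,\qquad\KL(p_\phi\,\|\,p_0)\le2\eta^2 .
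\end{equation}
If an estimator is $(\ve,1/3)$-accurate at every $p_\phi$, then
$K\le C(1+n\ve^2)$.
\end{lemma}

\begin{proof}
Let $\wh g=NM(\wh p-p_0)/\eta$, and let $\mathcal E$ be the event
$\|\phi-\wh g\|_1\le1/10$. It holds whenever $\tv(\wh p,p_\phi)\le\ve$, because
$1/20+2\ve/\eta=1/10$. Under $\bP_1$, draw the perturbation and then sample from
$p_\phi$. Under $\bP_0$, draw the perturbation and sample independently from
$p_0$. Then $\bP_1(\mathcal E)\ge2/3$, and $\bP_0(\mathcal E)\le e^{-c_1K}$ by
(H3). The data processing inequality gives
\[
\tfrac23c_1K-\log2\le\KL(\bP_1\|\bP_0)\le2n\eta^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:two}
Let $\ve\le1/5000$ and $\delta\le1/3$. Let $p_0\in\cM_F$ have a uniform input
marginal and a first table $\theta_1\ge1/(2M_1)$. Let $\zeta(y_1)$ take each of
the values $\pm1$ on $\lfloor M_1/2\rfloor$ symbols, and vanish on the remaining
symbol if there is one. Define $p_\pm$ by replacing $\theta_1$ with
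$\theta_1\pm4\ve\zeta/M_1$. If an estimator is $(\ve,\delta)$-accurate at both
$p_+$ and $p_-$, then $n\ve^2\ge c\log(1/\delta)$.
\end{lemma}

\begin{proof}
We have $\tv(p_+,p_-)\ge8\ve/3>2\ve$. The two new tables have entries at least
$1/(4M_1)$, so the chi-square bound gives $\KL(p_+\|p_-)\le256\ve^2$. The event
$\tv(\wh p,p_+)\le\ve$ has probability at least $1-\delta$ under $p_+$, and at
most $\delta$ under $p_-$. By data processing,
\[
256\,n\ve^2\ge(1-2\delta)\log\frac{1-\delta}{\delta}\ge\frac16\log\frac1\delta .
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $p_0$ be uniform and $\eta=40\ve\le1/125$. Lemma~\ref{lem:two} gives
$n\ve^2\ge c\log(1/\delta)\ge c$.

Take any perturbation, of order $K$. Let $\psi_j$ be $\eta\phi_j$ clipped to
$[-1/2,1/2]$, and set
\[
f_j=\psi_j-\langle\psi_j\rangle_y,\qquad p_\phi=\frac1{NM}\prod_j(1+f_j).
\]
Each $f_j$ satisfies (H1) and $|f_j|\le1$. So $p_\phi$ belongs to $\cP_G$ and has
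a uniform input marginal. We check \eqref{eq:lin}.

For fixed $x$ and uniform $y$, the $f_j$ are independent and centered. Their
variances $\tau_j\le\eta^2\langle\phi_j^2\rangle_y$ have sum $\tau\le2\eta^2$.
Hence $\langle(NMp_\phi)^2\rangle_y=\prod_j(1+\tau_j)\le e^{2\eta^2}$, and
Jensen's inequality gives
\[
\KL(p_\phi\|p_0)\le\log\|NMp_\phi\|_2^2\le2\eta^2 .
\]
The products of distinct sets of the $f_j$ are orthogonal, so
\[
\Big\langle\Big(NMp_\phi-1-\sum_jf_j\Big)^2\Big\rangle_y
=\prod_j(1+\tau_j)-1-\tau\le e^\tau-1-\tau\le\tau^2\le4\eta^4 .
\]
Next, $\eta\phi_j-f_j$ is the centered version of $\eta\phi_j-\psi_j$, and
$|\eta\phi_j-\psi_j|=(|\eta\phi_j|-1/2)_+\le\eta^2\phi_j^2$. The centered
functions are orthogonal for different $j$. By (H2),
\[
\Big\|\eta\phi-\sum_jf_j\Big\|_2^2\le\eta^4\sum_j\|\phi_j\|_4^4\le12\eta^4 .
\]
Together these give $\|NMp_\phi-1-\eta\phi\|_1\le6\eta^2\le\eta/20$. Thus
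\eqref{eq:lin} holds, and Lemma~\ref{lem:fano} gives
$K\le C(1+n\ve^2)\le Cn\ve^2$.

By Lemmas~\ref{lem:tables} and~\ref{lem:labels}, each of $D$, $Na$ and $Mb$ is at
most $Cn\ve^2$. If $G$ has an edge, then $N\le Na$, and the proof is complete
using only uniform input marginals.

If $G$ has no edge, we still need $N\le Cn\ve^2$. Exchange the roles of $\cX$ and
$\cY$, and apply Lemma~\ref{lem:tables} and the argument above to the shape with
one factor on each side and no edge. This shape has $D=N-1$. The resulting
distributions are products of a law on $\cX$ and the uniform law on $\cY$, so they
lie in $\cP_G$. Hence $N-1\le Cn\ve^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}(ii)]
Take the perturbation of Lemma~\ref{lem:tables}, with its fixed factorization $F$.
The tuples $f=(f_j)$ that satisfy (H1) form a vector space. On this space, define
$p^f=\prod_j(1+f_j)/(NM)$. The differential of $f\mapsto NMp^f$ at $0$ is
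$f\mapsto\sum_jf_j$. Choose an open ball $O$ around $0$ so small that, at every
$f\in O$:
\begin{itemize}
\item $|f_j|\le1/2$ for all $j$, and $NMp^f\ge2/3$;
\item for each of the finitely many outcomes, the differential at $f$ maps
$(\phi_j)$ to a function within $1/20$ of $\phi$ in the supremum norm.
\end{itemize}
For $f\in O$, the distribution $p^f$ lies in $\cM_F$ and has a uniform input
marginal. For any factorization $F'$, its conditional tables are therefore linear
in $p^f$, and the map $f\mapsto p^f-(p^f)_{F'}$ is polynomial on $O$. There are
finitely many $F'$. So we can pick $f^0\in O$ at which each of these maps is
nonzero, unless it vanishes on all of $O$. By continuity, there are $\omega_G>0$
and a neighborhood $O'\subseteq O$ of $f^0$ such that $p^f\in\Sigma(\omega_G)$ for
all $f\in O'$. Note that $\Sigma(\omega_G)\subseteq\Sigma(\omega)$ for
$\omega\le\omega_G$.

Let $\eta=40\ve$, $p_0=p^{f^0}$ and $p_\phi=p^{f^0+\eta(\phi_j)}$. If $\ve$ is
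small enough, then all the $p_\phi$, and the distributions $p_\pm$ of
Lemma~\ref{lem:two}, have parameters in $O'$. Integrating the differential along a
segment in $O$ gives $\|NM(p_\phi-p_0)-\eta\phi\|_\infty\le\eta/20$. Since
$\|\phi\|_2\le1$, the chi-square bound gives
\[
\KL(p_\phi\|p_0)\le\tfrac32\,(21\eta/20)^2\le2\eta^2 .
\]
Lemmas~\ref{lem:fano} and~\ref{lem:two} now give $D+\log(1/\delta)\le Cn\ve^2$.
\end{proof}

\subsection{Cross-Entropy Loss}

\begin{proof}[Proof of Theorem~\ref{thm:kl}]
We aggregate add-one estimators by a progressive mixture, as in \citet{YB}. Take
two disjoint parts of the sample, each of size $m=\lfloor n/2\rfloor$. For each
shape, fix a minimizer $A$ of \eqref{eq:a}. A \emph{candidate} $\alpha$ consists
of a shape, a bijection for $\cY$, and the maps $x\mapsto x_i$ for $i\in I(A)$. By
\eqref{eq:shapes}, there is a prior on the candidates with weights
$w_\alpha\ge2^{-3(N+M)-Na}M^{-M}$.

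Define the \emph{context} of factor $j$ to be $\pa_j$ if $j\in A$, and $x$
otherwise. On the first part of the sample, estimate the law of $y_j$ in each
context by the add-one rule. Let $\wh p_\alpha(y\mid x)$ be the product of these
estimates over $j$.

We use the bound $\E[1/(1+\mathrm{Bin}(s,\vartheta))]\le1/((s+1)\vartheta)$ twice.
Suppose that a context is observed $s$ times, and let $(\vartheta_\nu)$ be the true
law of $y_j$ in this context. By Jensen's inequality, the expected divergence of
the add-one estimate is at most
\[
\log\sum_{\nu:\,\vartheta_\nu>0}\vartheta_\nu^2\;
\E\frac{s+M_j}{1+\mathrm{Bin}(s,\vartheta_\nu)}
\le\log\frac{s+M_j}{s+1}\le\frac{M_j-1}{s+1}.
\]
Now average over $s$ and multiply by the probability of the context. Each context
contributes at most $(M_j-1)/(m+1)$, so the total is at most $(D+Na)/m$.

Let $\alpha$ be the candidate induced by a factorization $F$. The context of $j$
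determines $\pa_j$, so the conditional entropy of $Y_j$ given its context is at
most $H(Y_j\mid\pa_j)$. Since
$\sum_jH(Y_j\mid\pa_j)-H(Y\mid X)=\KL(p\|p_F)$, we get
\[
\E\,\cL(\wh p_\alpha)\le\KL(p\|p_F)+(D+Na)/m .
\]

Let $(X_s,Y_s)_{s\le m}$ be the second part of the sample. Let $\wh p_s$ be the
posterior mean of the $\wh p_\alpha$ after its first $s-1$ points. The predictive
probabilities telescope:
\[
\prod_{s=1}^m\wh p_s(Y_s\mid X_s)
=\sum_{\alpha'}w_{\alpha'}\prod_{s=1}^m\wh p_{\alpha'}(Y_s\mid X_s)
\ge w_\alpha\prod_{s=1}^m\wh p_\alpha(Y_s\mid X_s).
\]
Take logarithms and expectations, and use the convexity of $\cL$. The estimator
$\wh p=m^{-1}\sum_s\wh p_s$ then satisfies
$\E\,\cL(\wh p)\le\E\,\cL(\wh p_\alpha)+\log(1/w_\alpha)/m$. This proves the upper
bound.

For the lower bound, let $\ve^2=c'\kappa(G)/n$, where $c'\le5000^{-2}$ is smaller
than the constant in Theorem~\ref{thm:main}(ii). Apply that theorem to the joint
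estimator $\wh p(y\mid x)/N$. It yields $p\in\cP_G$ with a uniform input marginal
at which the total variation error exceeds $\ve$ with probability greater than
$1/3$. By Pinsker's inequality, $\E\,\cL(\wh p)\ge2\ve^2/3$.
\end{proof}

\end{document}
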